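# Physical Entanglement Can Be Exponentially Weaker than Encoded Entanglement in Fault-tolerant Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fault-tolerant entanglement-assisted communication, the shared Bell pairs can be supplied as physical qubits or inside an error correcting code. Both conventions are in use. We show that the resulting capacities can differ by an exponential factor. We assume i.i.d. Pauli gate noise of strength $p$ and faultless, instantaneous classical control. For every fixed $p>0$ below a constant, we construct channels on $j$ qubits that transmit at least one bit per use with encoded pairs, but only $2^{-\Omega(pj)}$ bits with any number of perfect physical pairs. Up to the constant in the exponent and a polynomial factor, this is the worst case among channels on $j$ qubits with capacity at least one. The main tool is a single-letter strong converse for communication with an unlimited supply of noisy entanglement. It applies to every finite-dimensional channel, and for isotropic pairs its exponent is optimal. It also shows that no fixed finite-dimensional state can replace encoded entanglement for all channels.

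## I. Introduction

The capacity of a noisy channel is the largest number of bits per channel use that can be sent with vanishing error [1]. For a quantum channel $T$, this number depends on what the sender and the receiver share beforehand. Without assistance it is the classical capacity $C(T)$. With shared entanglement it is [2]
$$C^{ea}(T)=\max_{\varphi} I(B:R)_{(T\otimes \mathrm{id}_R)(\varphi)},$$
where the maximum is over pure states. The gain can be large: for very noisy depolarizing channels in dimension $d$, the ratio $C^{ea}/C$ approaches $d+1$ [3]. In this theory Bell pairs suffice as a resource, and it does not matter how each party encodes its halves.

Changing the encoding is free only if gates are noiseless. Christandl and Müller-Hermes introduced capacities for encoders and decoders whose gates fail with probability $p$ [4]. Belzig, Christandl and Müller-Hermes extended this to entanglement assistance [5]. Their capacity $C^{ea}_{\mathcal F(p)}(T)$ is defined with perfect *physical* Bell pairs. Moving these pairs into a code makes them noisy, so their scheme spends some channel uses on entanglement distillation. They prove that $C^{ea}_{\mathcal F(p)}(T)\to C^{ea}(T)$ as $p\to0$, and by [6] the convergence is uniform in each fixed dimension.

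Alternatively, the pairs may arrive already *encoded*. We write $\overline C^{ea}_{\mathcal F(p)}(T)$ for this capacity. It is considered in [5, Remark III.5], where it removes the distillation term from the achievable rate. Belzig and Yamasaki adopt it for their improved rates, and expect their results to have counterparts for physical pairs [7]. These works leave open whether the distillation term reflects a real cost. We ask how much capacity can be lost solely because the entanglement arrives unencoded.

We find that almost all of it can be lost. Consider i.i.d. Pauli noise with $p$ below a constant, and faultless, instantaneous classical control. Among channels with at most $j$ input and $j$ output qubits, and for large $j$, we prove
$$\frac{2^{-O(pj)}}{\mathrm{poly}(j)}\;\le\;\inf\Big\{C^{ea}_{\mathcal F(p)}(T)\;\Big|\;\overline C^{ea}_{\mathcal F(p)}(T)\ge1\Big\}\;\le\;7\cdot2^{-pj/30}.$$
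The upper bound covers all circuits and any number of pairs. The channels attaining it have error correction built into their input and output, so the loss comes from the pairs alone. Their capacity is also exponentially small in $j$ when Bell pairs are replaced by any other fixed state.

These channels use on the order of $j$ ebits to carry a few bits. The first gates cause on the order of $pj$ errors, and a few bits cannot pay for the repair. This is not yet a proof, since a coding scheme need not distill and may process arbitrarily many pairs jointly. Our main tool is a converse that is independent of the number of pairs. For every channel, the capacity with copies of a noisy state $\rho$ satisfies
$$C^{ea}_\rho(T)\le\log\big(1+\xi^{ea}(T)^{1-\beta}\,\xi(T)^{\beta}\big).$$
Here $\log(1+\xi^{ea})$ and $\log(1+\xi)$ are explicit upper bounds on $C^{ea}$ and $C$. The exponent $\beta$ depends only on $\rho$, and it is positive whenever the maximal correlation of $\rho$ is below one. For isotropic pairs we obtain the best possible $\beta$.

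Assistance by unlimited noisy entanglement was studied for the noiseless channel by Horodecki, Horodecki, Horodecki, Leung and Terhal [8]. Dong and Yao bounded that capacity for isotropic pairs using hypercontractivity [9]. For a noiseless channel, at most a factor of two is at stake. Kundu and Lalonde separated noisy from perfect pairs in communication complexity, and showed that distillation needs linear communication even with an unlimited supply [10]. Our converse concerns asymptotic rates over arbitrary noisy channels, and it constrains these rates far below one bit per use.

Section II gives two reductions from gate noise to noise on the inputs and outputs of a circuit. Section III defines and compares the capacities. Section IV proves the converse, and Section V evaluates it for channels that measure Pauli observables. Section VI combines these results.

## II. Fault-tolerant circuits with quantum input and output

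Logarithms are to base 2, $h$ is the binary entropy, $\pi$ is a maximally mixed state, and $\phi_+$ is a Bell pair. For $0\le q\le3/4$ we write
$$D_q(X)=(1-q)X+\frac q3\sum_{i\in\{x,y,z\}}\sigma_iX\sigma_i,\qquad \lambda_q=1-\frac{4q}3,\qquad \phi_q=(\mathrm{id}\otimes D_q)(\phi_+).$$
Thus $D_q(\sigma_i)=\lambda_q\sigma_i$. The states $\phi_q$ are the isotropic pairs.

### A. The noise model

We use the model of [4], [5]. Circuits consist of identity, Pauli, Hadamard, $\mathsf T$ and CNOT gates, computational basis preparations and measurements, and qubit traces. Under the i.i.d. Pauli noise model $\mathcal F(p)$, the channel $D_p$ acts on each qubit after a gate or preparation, and before a measurement or trace. The noisy version of a circuit $\Gamma$ is denoted by $[\Gamma]_{\mathcal F(p)}$. An input qubit is free of faults until its first gate, so ancillas can be prepared in advance.

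A faultless classical computer may process classical inputs and measurement outcomes between two time steps and select the next gates. Our lower bounds on fault-tolerant capacities use this convention. Our upper bounds hold with or without it.

### B. Reducing gate noise to memoryless noise

A circuit can be protected up to weak, possibly correlated noise on its inputs and outputs [11]. On the input side, a reduction to independent depolarizing noise appears in [12]. We need independent noise on both sides. The following form is derived in the Appendix from the state preparation result of [4], [5].

**Theorem II.1 (Memoryless effective noise).** *There are constants $K\ge1$ and $p_1>0$, with $Kp_1\le1/100$, such that the following holds for $0<p\le p_1$ and $q=Kp$. Let $\Lambda$ be a channel with $a$ input qubits, $b$ output qubits, and possibly classical inputs and outputs. For every $\epsilon>0$ there is a circuit $\Gamma$ with*
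$$\big\|[\Gamma]_{\mathcal F(p)}-D_q^{\otimes b}\circ\Lambda\circ D_q^{\otimes a}\big\|_\diamond\le\epsilon .$$

### C. Noise that no circuit can avoid

For a converse we cannot assume that each input is first acted on by $D_p$, since the noise of a CNOT comes after the gate. We use a weaker channel that reveals part of its randomness.

**Definition II.2 (Flagged noise).** Let $0<p<3/4$, and define $\nu$ by $e^{-4\nu}=\lambda_p$. The channel $\mathcal G_p$ draws independent Poisson variables $m_x,m_z$ of mean $\nu$. It then draws $b_i\sim\mathrm{Bin}(m_i,1/2)$ independently and applies $\sigma_x^{b_x}\sigma_z^{b_z}$ to its input qubit. It also outputs a classical flag stating, for each $i$, whether $m_i$ is zero, odd, or positive and even.

Given the flag, $\sigma_i$ is applied with probability $1/2$ if $m_i>0$, and is not applied otherwise.

**Lemma II.3 (First gates).** *For any circuit $\Gamma$ and any set of its input qubits, $[\Gamma]_{\mathcal F(p)}$ can be realized by applying $\mathcal G_p$ to each of these qubits and then applying a channel that has access to the flags.*

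*Proof.* The channel $D_p$ applies $\sigma_x^{n_x}\sigma_y^{n_y}\sigma_z^{n_z}$ with independent Poisson exponents of mean $\nu$. Indeed, this multiplies each $\sigma_i$ by $(e^{-2\nu})^2=\lambda_p$. Hence any Pauli noise with independent Poisson exponents of mean at most $\nu$ can be completed to $D_p$ by adding noise. In Definition II.2, the four variables $b_i$ and $m_i-b_i$ are independent Poisson variables of mean $\nu/2$.

We show that every noisy elementary operation can be simulated after $\mathcal G_p$ has acted on its inputs. A noisy one-qubit gate, measurement or trace equals $D_p$ followed by the ideal operation, since $D_p$ commutes with unitaries. Here it suffices to complete the noise.

For a CNOT, use unprimed variables for the control and primed variables for the target. Apply the ideal CNOT, followed by $\sigma_z^{m_z'}\otimes\sigma_x^{m_x}$, which the flags determine. Up to a phase, the error after the gate is
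$$\sigma_x^{b_x}\,\sigma_z^{\,b_z+(m_z'-b_z')}\;\otimes\;\sigma_x^{\,b_x'+(m_x-b_x)}\,\sigma_z^{b_z'} .$$
The exponents are independent Poisson variables with means $\nu/2,\nu,\nu,\nu/2$. This noise can be completed to $D_p\otimes D_p$.

Now simulate every operation of $\Gamma$ in this way. The first $\mathcal G_p$ on an input qubit does not depend on which gate follows. It can therefore be moved to the start, even if gates are chosen adaptively. ∎

## III. Entanglement-assisted communication with noisy, physical or encoded entanglement

### A. The capacity with noisy entanglement

**Definition III.1.** Let $\rho$ be a state on finite-dimensional systems $A'B'$, held by the sender and the receiver respectively. The capacity $C^{ea}_\rho(T)$ is the supremum of rates achievable with vanishing maximal error, using ideal encoders and decoders and any number of copies of $\rho$.

For $\rho=\phi_q$ this is the capacity of [5, Remark V.3], and $C^{ea}_{\phi_+}=C^{ea}$. The Holevo–Schumacher–Westmoreland theorem and Fano's inequality [13] give
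$$C^{ea}_\rho(T)=\sup\frac1nI(M:B^nB'^N).\tag{1}$$
The supremum is over $n$, $N$, classical variables $M$, and encoders $\mathcal E_M$ from $A'^N$ to the $n$ channel inputs. In particular, every rate below capacity is achieved with a bounded number of copies per channel use.

We use the following continuity bound [14]. If $\frac12\|\omega_{XY}-\omega'_{XY}\|_1\le\epsilon$, then
$$|H(X|Y)_\omega-H(X|Y)_{\omega'}|\le2\epsilon\log d_X+f(\epsilon),\qquad f(\epsilon)=(1+\epsilon)\,h\Big(\frac\epsilon{1+\epsilon}\Big).\tag{2}$$
Replacing the channel uses one at a time in both entropies of (1), as in [15], gives
$$\tfrac12\|S-T\|_\diamond\le\epsilon\quad\Longrightarrow\quad|C^{ea}_\rho(S)-C^{ea}_\rho(T)|\le4\epsilon\log d_B+2f(\epsilon).\tag{3}$$

### B. The fault-tolerant capacities

**Definition III.2.** Let $T$ be a channel from $j_1$ to $j_2$ qubits. Consider the supremum of rates achievable with encoder and decoder circuits affected by $\mathcal F(p)$, and any finite rate of assistance. We denote it by

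- $C^{ea}_{\mathcal F(p)}(T)$ if the parties share copies of $\phi_+$, as in [5];
- $C^{ea}_{\mathcal F(p),\psi}(T)$ if they share copies of a fixed state $\psi$ on finitely many qubits;
- $\overline C^{ea}_{\mathcal F(p)}(T)$ if they share copies of $\phi_+$ whose halves are encoded in a stabilizer code of their choice, which may depend on the block length.

All three are at most $C^{ea}(T)$. We write $T_q=D_q^{\otimes j_2}\circ T\circ D_q^{\otimes j_1}$.

**Corollary III.3.** *If $0<p<3/4$ and the receiver holds $m$ qubits of $\psi$, then*
$$C^{ea}_{\mathcal F(p),\psi}(T)\le C^{ea}_\rho(T),\qquad\rho=(\mathrm{id}\otimes\mathcal G_p^{\otimes m})(\psi).\tag{4}$$
*If $0<p\le p_1$, $q=Kp$ and $\lambda_{q'}=\lambda_q^2$, then*
$$C^{ea}_{\mathcal F(p)}(T)\ge C^{ea}_{\phi_{q'}}(T_q),\qquad\overline C^{ea}_{\mathcal F(p)}(T)\ge C^{ea}(T_q).\tag{5}$$

*Proof.* For (4), apply Lemma II.3 to the decoder. For (5), implement an ideal coding scheme by Theorem II.1. Physical pairs then become $(D_q\otimes D_q)(\phi_+)=\phi_{q'}$. For encoded pairs, use long codes of relative distance $1/10$, and let the ideal encoder and decoder begin with error correction. Since $q\le1/100$, the probability that any correction fails can be made arbitrarily small. ∎

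In this range of parameters, $q'\le2q$ and $\lambda_q\ge2^{-2q}$.

## IV. A strong converse for communication with noisy entanglement

### A. Parameters of the state and the channel

For a state $\omega$, let $\mathcal H_\omega$ be the real Hilbert space of Hermitian operators on the support of $\omega$, with inner product
$$\langle X,Y\rangle_\omega=\mathrm{Tr}\big(X\sqrt\omega\,Y\sqrt\omega\big).$$
We have $\mathcal H_{\omega\otimes\omega'}=\mathcal H_\omega\otimes\mathcal H_{\omega'}$, and the Cauchy–Schwarz inequality gives
$$\|X\|_\omega^2\le\mathrm{Tr}(\omega X^2).\tag{6}$$
We call $X$ *centered* if $\mathrm{Tr}(\omega X)=0$, that is, if $X$ is orthogonal to $\mathbb 1$.

Let $\rho$ be a state on $A'B'$ and put $\omega=\rho_{A'}$. For $X\in\mathcal H_\omega$ define
$$Q_\rho(X)=\sum_Z\big(\mathrm{Tr}\,\rho\,(X\otimes Z)\big)^2,$$
where $Z$ runs over an orthonormal basis of $\mathcal H_{\rho_{B'}}$. Let $t(\rho)$ be the least $t\ge0$ such that $Q_\rho(X)\le t\|X\|_\omega^2$ for all centered $X$. This is the square of a maximal correlation of the kind introduced in [16]. We need three facts.

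1. We have $t(\rho)\le1$. Indeed, $Q_\rho(X)=\|\rho_{B'}^{-1/4}\,\mathrm{Tr}_{A'}[\rho(X\otimes\mathbb 1)]\,\rho_{B'}^{-1/4}\|_2^2$. This equals $\|X\|_\omega^2$ for a purification of $\omega$, and it does not increase under channels on $B'$ [17].
2. If $\rho=\sum_zP(z)\rho_z\otimes|z\rangle\langle z|$, with the flag $z$ held by the receiver, then $Q_\rho=\sum_zP(z)Q_{\rho_z}$.
3. If $\rho=(\mathrm{id}\otimes\mathcal P)(\phi_+)$ for a Pauli channel $\mathcal P$, then $Q_\rho(X)=\|\mathcal P(X)\|_\pi^2$. In particular, $t(\phi_q)=\lambda_q^2$.

The last two facts follow from the formula in the first.

We will compare $\rho$ with a resource that contains no entanglement. Call $g\in(0,1)$ *admissible* for $\omega$ if there is a decomposition into states, $\omega=\sum_uP(u)\omega_u$, such that
$$\sum_uP(u)(\mathrm{Tr}\,\omega_uX)^2\ge g\|X\|_\omega^2\quad\text{for all centered }X.\tag{7}$$
An admissible $g$ always exists: take $P(u)\omega_u=\sqrt\omega E_u\sqrt\omega$ for an informationally complete measurement $(E_u)$. For the maximally mixed qubit, the six Pauli eigenstates give $g=1/3$.

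Finally, let $T$ be a channel and $\tau=T(\pi)$. All outputs of $T$ lie in the support of $\tau$. Choose an orthonormal basis $Y_0=\mathbb 1,Y_1,Y_2,\dots$ of $\mathcal H_\tau$, put $F_a=T^*(Y_a)$, and define
$$\xi^{ea}(T)=\Big\|\sum_{a\ge1}F_a^2\Big\|_\infty,\qquad\xi(T)=\max_{X=X^\dagger,\ \mathrm{Tr}X^2=1}\ \sum_{a\ge1}(\mathrm{Tr}\,XF_a)^2 .$$
Neither quantity depends on the choice of basis.

### B. The converse

**Theorem IV.1 (Geometric mean bound).** *Let $g$ be admissible for $\rho_{A'}$, and let $\beta\in[0,1]$ satisfy $t(\rho)\le g^\beta$. For a finite-dimensional channel $T$, put $\zeta=\xi^{ea}(T)^{1-\beta}\xi(T)^\beta$. Every coding scheme with $L$ messages, $n$ uses of $T$ and any number of copies of $\rho$ has average success probability at most $\sqrt{(1+\zeta)^n/L}$. In particular,*
$$C^{ea}_\rho(T)\le\log(1+\zeta).$$

The proof begins with a second-moment bound, a special case of the Rényi method for strong converses (see, e.g., [18]). It then decomposes operators by degree, as is done for noisy entangled states in [19]. The factor $g^r=3^{-r}$ below is familiar from random Pauli measurements [20]. The central step is to interpolate in the degree between perfect entanglement and no entanglement.

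*Proof.* Let the scheme use $N$ copies of $\rho$. Fix a message $x$, with encoder $\mathcal E_x$ and receiver state $\rho_x$ on $B^nB'^N$. The adjoint $\Psi=\mathcal E_x^*$ is unital and completely positive. Put $\Omega=\tau^{\otimes n}\otimes\rho_{B'}^{\otimes N}$, and let $S_x$ be the squared norm of the functional $Y\mapsto\mathrm{Tr}(\rho_xY)$ on $\mathcal H_\Omega$. Expanding in a product basis gives
$$S_x=\sum_{\mathbf a}Q_{\rho^{\otimes N}}\big(\Psi(F_{\mathbf a})\big),\qquad F_{\mathbf a}=F_{a_1}\otimes\dots\otimes F_{a_n}.\tag{8}$$

*Step 1: Degrees.* Split each factor of $\mathcal H_\omega^{\otimes N}$ into the multiples of $\mathbb 1$ and the centered operators. Let $X^{(r)}$ be the component of $X$ that is centered in exactly $r$ factors. Both $Q_\rho$ and the form on the left of (7) take the value 1 at $\mathbb 1$, and neither has cross terms between $\mathbb 1$ and centered operators. Tensor powers preserve the order of positive semidefinite forms, so
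$$Q_{\rho^{\otimes N}}(X)\le\sum_rg^{\beta r}\|X^{(r)}\|^2,\qquad\sum_rg^r\|X^{(r)}\|^2\le\mathbb E_{\mathbf u}(\mathrm{Tr}\,\omega_{\mathbf u}X)^2.\tag{9}$$
Here $\omega_{\mathbf u}=\omega_{u_1}\otimes\dots\otimes\omega_{u_N}$, with the $u_i$ drawn independently from $P$.

*Step 2: Two endpoint bounds.* Fix $J\subseteq\{1,\dots,n\}$. Write $\mathbf a\sim J$ if $a_i\ne0$ exactly for $i\in J$, and put
$$W_r=\sum_{\mathbf a\sim J}\|\Psi(F_{\mathbf a})^{(r)}\|^2 .$$
By (6) and Kadison's inequality $\Psi(F)^2\le\Psi(F^2)$,
$$\sum_rW_r\le\mathrm{Tr}\Big[\omega^{\otimes N}\,\Psi\Big(\sum_{\mathbf a\sim J}F_{\mathbf a}^2\Big)\Big]\le\xi^{ea}(T)^{|J|}.\tag{10}$$
Let $\eta_{\mathbf u}$ be the marginal of $\mathcal E_x(\omega_{\mathbf u})$ on the inputs in $J$. The linear map $X\mapsto(\mathrm{Tr}\,XF_a)_{a\ge1}$ has squared operator norm $\xi(T)$, and this norm is multiplicative under tensor products. Therefore (9) gives
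$$\sum_rg^rW_r\le\mathbb E_{\mathbf u}\sum_{\mathbf a\sim J}\Big(\mathrm{Tr}\,\eta_{\mathbf u}\bigotimes_{i\in J}F_{a_i}\Big)^2\le\xi(T)^{|J|}\,\mathbb E_{\mathbf u}\mathrm{Tr}\,\eta_{\mathbf u}^2\le\xi(T)^{|J|}.\tag{11}$$

*Step 3: Interpolation.* By (9), Hölder's inequality, (10) and (11), the terms of (8) with $\mathbf a\sim J$ sum to at most
$$\sum_rg^{\beta r}W_r\le\Big(\sum_rW_r\Big)^{1-\beta}\Big(\sum_rg^rW_r\Big)^\beta\le\zeta^{|J|}.$$
Summing over $J$ gives $S_x\le(1+\zeta)^n$, independently of $N$.

*Step 4: Decoding.* Let $(E_x)$ be the decoding measurement, restricted to the support of $\Omega$. By (6), $\|E_x\|_\Omega^2\le\mathrm{Tr}(\Omega E_x)$. Hence
$$\frac1L\sum_x\mathrm{Tr}(\rho_xE_x)\le\frac{(1+\zeta)^{n/2}}L\sum_x\sqrt{\mathrm{Tr}(\Omega E_x)}\le\sqrt{\frac{(1+\zeta)^n}L}.\qquad∎$$

For isotropic pairs the theorem applies with $\beta=\beta_q$, defined by
$$3^{-\beta_q}=\max\{\lambda_q^2,\,1/3\}.$$

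**Remark IV.2.** The Werner–Holevo channel $X\mapsto(\mathrm{Tr}(X)\mathbb 1-X^{\top})/(d-1)$ has $C^{ea}>1$. Its parameters are $\xi^{ea}=(d+1)/(d-1)$ and $\xi=d/(d-1)^2$, so $C^{ea}_{\phi_q}=O(d^{-\beta_q})$. The depolarizing channel $X\mapsto sX+(1-s)\mathrm{Tr}(X)\pi$ has $\xi^{ea}=s^2(d^2-1)$ and $\xi=s^2d$. As $s\to0$, its classical capacity is asymptotic to $s^2(d-1)/(2\ln2)$. With noisy pairs, the advantage $d+1$ of [3] thus becomes at most $4d^{1-\beta_q}$.

## V. Communication via Pauli measurement channels

Let $\Theta$ be a set of $k$-tuples of independent, commuting Pauli strings on $j$ qubits. The associated *Pauli measurement channel* draws $\theta=(P_1,\dots,P_k)$ uniformly from $\Theta$ and measures these observables. It outputs $\theta$ and the $k$ outcome bits.

For such a channel, $\tau$ is uniform on $\Theta\times\{0,1\}^k$. The operators $\sqrt{|\Theta|}\,|\theta\rangle\langle\theta|\otimes\sigma_z^{v_1}\otimes\dots\otimes\sigma_z^{v_k}$ with $v\ne0$ are orthonormal and centered. The adjoint channel maps them to $P_1^{v_1}\cdots P_k^{v_k}/\sqrt{|\Theta|}$. It annihilates the remaining centered directions, which are the off-diagonal matrices and the centered functions of $\theta$. Since $\sum_P(\mathrm{Tr}\,XP)^2=2^j\,\mathrm{Tr}X^2$, we obtain
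$$\xi^{ea}=2^k-1,\qquad\xi\le2^j\max_{P\ne\mathbb 1}\Pr\big[P\text{ or }-P\text{ is generated by }\theta\big].\tag{12}$$

Suppose the sender applies a uniformly random Pauli string $M$ to her halves of $j$ pairs and transmits them. With perfect pairs, the receiver measures $P_1^\top,\dots,P_k^\top$ and learns $k$ independent parities of $M$. Together with Theorem IV.1 for $\beta=0$, this shows $C^{ea}=k$.

With the pairs $\phi_q$, he learns the first parity through a binary symmetric channel of bias $\lambda_q^{|P_1|}$, where $|P_1|$ is the weight of $P_1$. If $|P_1|\le w$ for all $\theta$, then (1) gives
$$C^{ea}_{\phi_q}\ge1-h\Big(\frac{1-\lambda_q^w}2\Big)\ge\frac12\lambda_q^{2w}.\tag{13}$$

### A. The exponent is optimal

Let $V_w$ be the channel that measures one uniformly random Pauli string of weight exactly $w$ on $2w$ qubits. It has $C^{ea}(V_w)=1$.

**Theorem V.1.** *For all $w\ge1$ and $0\le q\le3/4$,*
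$$\tfrac12\,3^{-\beta_qw}\le C^{ea}_{\phi_q}(V_w)\le3\sqrt w\;3^{-\beta_qw}.$$
*Consequently, the capacity bound of Theorem IV.1 for $\phi_q$ does not hold for all channels with any exponent larger than $\beta_q$.*

*Proof.* There are $\binom{2w}w3^w\ge12^w/(2\sqrt w)$ strings of weight $w$. By (12), $\xi^{ea}=1$ and $\xi\le2\sqrt w\,3^{-w}$. Theorem IV.1 and $\log(1+y)\le y/\ln2$ give the upper bound.

If $\lambda_q^2\ge1/3$, the lower bound is (13). Otherwise, send a uniformly random computational basis state. With probability $3^{-w}$ all nontrivial factors of the measured string are $\sigma_z$, and the outcome reveals one bit. Finally, a larger exponent would contradict the lower bound as $w\to\infty$. ∎

Thus, for $\lambda_q^2\ge1/3$, joint processing of unlimited pairs over many channel uses improves on (13) by a factor of at most $O(\sqrt w)$.

### B. Channels that carry several bits

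For $1\le k\le j$, let $T_{j,k}$ be the Pauli measurement channel in which $\Theta$ contains all $k$-tuples of independent, commuting strings on $j$ qubits.

**Theorem V.2.** *If $\rho$ and $\beta$ satisfy the assumptions of Theorem IV.1, then*
$$C^{ea}_\rho(T_{j,k})\le\log\big(1+2^{k-\beta(j-1)}\big).\tag{14}$$
*For $0<q\le3/4$,*
$$C^{ea}_{\phi_q}(T_{j,k})\ge\max\big\{k-13qj,\ \tfrac12\lambda_q^{2j}\big\}.\tag{15}$$

To obtain a loss linear in $q$, the sender first condenses a surplus of pairs into a smaller register. This adapts the quantization step in common randomness generation [21] to stabilizer codes.

*Proof.* The Clifford group preserves the distribution of $\theta$, up to signs, and acts transitively on the non-identity strings. So the probability in (12) equals $(2^k-1)/(4^j-1)$, and $\xi\le2^{k+1-j}$. This proves (14). The second term of (15) is (13).

For the first term, put $H_\delta=h(\delta)+\delta\log3$ and fix $\delta=1/10$. Then $H_\delta<0.63$, and the derivative of $H_\delta$ at this point is $\log27$. Fix a small $\epsilon>0$. For large $N$, choose $r=N(H_\delta-\epsilon)+O(1)$ such that $N-r=nj$ for an integer $n$.

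Let $e$ be the random Pauli error of $D_\delta^{\otimes N}$. The syndrome with respect to $r$ random independent, commuting strings is a two-universal hash of $e$, since two distinct errors collide with probability $(2^{2N-r}-1)/(4^N-1)\le2^{-r}$. Hashing an i.i.d. source at a rate below its entropy gives an asymptotically uniform output [22]. We can therefore fix the $r$ strings so that the syndrome of $e$ is $o(1)$-close to uniform in total variation. Let $\Pi_s$ be the projector onto syndrome $s$.

The sender measures the syndrome on her halves of $N$ pairs and obtains a uniform $s$. She draws $\tilde e$ from the law of $e$ conditioned on syndrome $s$, and applies it. Her qubits now lie in the code space, which she identifies with a register $X$ of $nj$ qubits. The law of $\tilde e$ is $o(1)$-close to that of $e$, and
$$(\tilde e\,\Pi_s\otimes\mathbb 1)|\phi_+\rangle^{\otimes N}=(\Pi_0\otimes\tilde e^{\top})|\phi_+\rangle^{\otimes N}.$$
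Hence the state of $XB'^N$ is a fixed pure state acted on by the product of $\tilde e$ and the error of $D_q^{\otimes N}$. Its entropy is at most $NH_{\delta'}+o(N)$, where $\delta'=\delta+q-4\delta q/3$. Concavity gives $H_{\delta'}\le H_\delta+q\log27$. Since $H(B'^N)=N$ and $nj\ge0.37N$,
$$nj+H(X|B'^N)\le N(\epsilon+q\log27)+o(N)\le13q\,nj\tag{16}$$
for small $\epsilon$ and large $N$.

The sender applies a uniform Pauli string $M$ to $X$ and transmits it through $T_{j,k}^{\otimes n}$. This shifts the outcome string $O$ that would occur without $M$ by a function of $(M,\theta^n)$, which is uniform for each $\theta^n$. The mutual information in (1) is therefore $nk-H(O|\theta^nB'^N)$.

For each $\theta^n$, extend the measured observables to $nj$ independent, commuting strings, with joint outcome $U$. This measurement acts on $X$ as a mixture of $2^{nj}$ unitaries, so it raises the entropy of $XB'^N$ by at most $nj$. Thus
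$$H(O|\theta^nB'^N)\le H(U|\theta^nB'^N)\le nj+H(X|B'^N),$$
and (16) completes the proof. ∎

## VI. A separation theorem for fault-tolerant entanglement-assisted communication

We first transfer the converse to noisy circuits.

**Theorem VI.1 (Upper bound).** *For every channel $T$ between systems of qubits and every $0<p<3/4$,*
$$C^{ea}_{\mathcal F(p)}(T)\le\log\big(1+\xi^{ea}(T)^{1-\beta}\xi(T)^\beta\big),\qquad\beta=0.3p .$$
*For every state $\psi$ on finitely many qubits, the same bound holds for $C^{ea}_{\mathcal F(p),\psi}(T)$ with some $\beta>0$ that depends only on $\psi$ and $p$.*

*Proof.* We apply Theorem IV.1 to the state $\rho$ in (4). Given its flag, $\mathcal G_p$ either preserves or annihilates each Pauli matrix. It preserves $\sigma_z$ exactly when $m_x=0$, $\sigma_x$ exactly when $m_z=0$, and $\sigma_y$ exactly when both vanish. For $\psi=\phi_+$, facts 2 and 3 of Section IV-A give
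$$t(\rho)=e^{-\nu}=\lambda_p^{1/4}\le e^{-p/3}\le3^{-0.3p}.$$

For general $\psi$, all $2m$ Poisson variables are positive with probability $(1-e^{-\nu})^{2m}$. For these flags the receiver's qubits are completely randomized, so $Q_{\rho_z}$ vanishes on centered operators. Facts 1 and 2 give $t(\rho)\le1-(1-e^{-\nu})^{2m}<1$. Hence $t(\rho)\le g^\beta$ for some $\beta>0$. ∎

**Remark VI.2.** The upper bound $C^{ea}_{\mathcal F(p)}(T)\le(1-p)C^{ea}(T)$ is stated in [5, Theorem VI.1]. Its proof depolarizes the channel output as a whole, and the bound can fail for channels on several qubits. Consider the channel that measures $m$ qubits, with $m$ odd, and outputs $m$ copies of the majority bit. It has $C^{ea}=1$, while for $p\le p_1$ its fault-tolerant capacity tends to 1 as $m\to\infty$, by (5). We do not use that bound.

To isolate the effect of the entanglement, we protect the input and output of $T_{j,k}$. Its output consists of $b=k(2j+1)$ classical bits. For large $j$, the Gilbert–Varshamov bounds provide a $[[2j,j]]$ stabilizer code of distance at least $j/10$ [23], and a binary $[2b,b]$ code of distance at least $b/10$. Let $\widehat T_{j,k}$ be the channel that ideally corrects and decodes the first code, applies $T_{j,k}$, and encodes the result in the second code. It has $2j$ input qubits and $2b$ output qubits.

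**Theorem VI.3 (Separation of physical and encoded entanglement).** *There are constants $p_2\in(0,p_1]$, $\gamma>0$ and $j_0$ such that the following holds for $0<p\le p_2$, $j\ge j_0$ and $1\le k\le j$.*

1. *With encoded pairs,*
$$k-2^{-\gamma j}\le\overline C^{ea}_{\mathcal F(p)}(\widehat T_{j,k})\le k .$$
2. *With physical pairs,*
$$\max\big\{k-26Kpj-2^{-\gamma j},\ 2^{-8Kpj-2}\big\}\le C^{ea}_{\mathcal F(p)}(\widehat T_{j,k})\le\log\big(1+2^{k-0.3p(j-1)}\big).$$
3. *For every fixed state $\psi$ there is a $\beta>0$, depending only on $\psi$ and $p$, with*
$$C^{ea}_{\mathcal F(p),\psi}(\widehat T_{j,k})\le\log\big(1+2^{k-\beta(j-1)}\big).$$

*Proof.* Ideal devices can simulate $\widehat T_{j,k}$ with one use of $T_{j,k}$. So $C^{ea}_\rho(\widehat T_{j,k})\le C^{ea}_\rho(T_{j,k})$ for every $\rho$. The upper bounds now follow from $C^{ea}(T_{j,k})=k$, from (4) and (14), and from the values of $\beta$ in the proof of Theorem VI.1.

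For the lower bounds, let $q=Kp\le1/100$. Precede $(\widehat T_{j,k})_q$ by the encoder of the stabilizer code, and follow it by the decoder of the binary code. Both codes correct errors on any fraction below $1/40$ of their positions. By Hoeffding's inequality, the resulting channel is within $2^{-\Omega(j)}$ of $T_{j,k}$ in diamond norm, uniformly in $p$ and $k$. Since $b\le j(2j+1)$, (3) gives constants $\gamma>0$ and $j_0$ such that
$$C^{ea}_\rho\big((\widehat T_{j,k})_q\big)\ge C^{ea}_\rho(T_{j,k})-2^{-\gamma j}$$
for all $\rho$ and $j\ge j_0$. Together with (5), this proves the first statement.

For the second statement, also use (15), with $q'\le2Kp$ and $\lambda_{q'}^{2j}=\lambda_q^{4j}\ge2^{-8Kpj}$. If $8Kp_2\le\gamma/2$ and $j_0\ge4/\gamma$, then $\frac12\,2^{-8Kpj}-2^{-\gamma j}\ge2^{-8Kpj-2}$. ∎

Take $k=\lceil\alpha j\rceil$ with a small constant $\alpha>0$. With encoded pairs, the capacity is $\alpha j+O(1)$ for all $p\le p_2$. With physical pairs, it is linear in $j$ for $p<\alpha/(26K)$ and exponentially small for $p>10\alpha/3$. The tolerable gate noise is thus proportional to the number of bits carried per ebit, and it can lie arbitrarily far below the threshold for computation.

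We next show that no channel with capacity at least one behaves substantially worse. The optimal input of a general channel need not be maximally entangled, and preparing it by entanglement dilution requires communication. We avoid dilution by using the channel twice.

**Theorem VI.4 (Lower bound for general channels).** *Let $0<p\le p_1$. If $T$ has at most $j$ input and $j$ output qubits and $C^{ea}(T)\ge1$, then*
$$C^{ea}_{\mathcal F(p)}(T)\ge(3j)^{-12}\,2^{-48Kpj}.$$

*Proof.* We first construct encoders $\mathcal E_0,\mathcal E_1$ with
$$\big\|\big((T^{\otimes2}\circ(\mathcal E_0-\mathcal E_1))\otimes\mathrm{id}\big)(\phi_+^{\otimes2j})\big\|_1\ge\frac1{200j^6}.\tag{17}$$

Let $|\varphi\rangle=\sum_i\sqrt{\mu_i}\,|i\rangle|i\rangle$ be an optimal input, with $\mu_1\ge\mu_2\ge\dots$, and put $\omega_{BR}=(T\otimes\mathrm{id})(\varphi)$. Let $\epsilon=\frac12\|\omega_{BR}-\omega_B\otimes\omega_R\|_1$. Applying (2) to $H(R|B)$ gives $1\le2\epsilon j+f(\epsilon)$. Since $f(1/10)<1/2$, this forces $\epsilon\ge1/(10j)$.

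Partition the indices into $I_0=\{1\}$ and $I_a=\{2^{a-1}+1,\dots,2^a\}$ for $a\ge1$. There are at most $j+1$ blocks. Let $|\Phi_a\rangle=|I_a|^{-1/2}\sum_{i\in I_a}|i\rangle|i\rangle$. Since $\mu_i\le1/i$, we can write $|\varphi\rangle=\sum_a(\mathbb 1\otimes C_a)|\Phi_a\rangle$ with $\|C_a\|_\infty\le1$. Define
$$X_{ab}=\big((T-\omega_B\mathrm{Tr})\otimes\mathrm{id}\big)\big(|\Phi_a\rangle\langle\Phi_b|\big).$$
Then $2\epsilon\le\sum_{a,b}\|X_{ab}\|_1$, so some pair satisfies $\|X_{ab}\|_1\ge1/(20j^3)$.

If $a=b$, the state $\Phi_a$ is equivalent to at most $j$ Bell pairs. The sender transmits either her half of $\Phi_a$ or a fresh copy of the input marginal of $\varphi$, and feeds a fixed state to the second use. The two outputs have distance $\|X_{aa}\|_1$, which gives (17).

If $a\ne b$, the partial trace of $|\Phi_a\rangle\langle\Phi_b|$ vanishes, so $X_{ab}=(T\otimes\mathrm{id})(|\Phi_a\rangle\langle\Phi_b|)$. Consider the two states
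$$\frac1{\sqrt2}\big(|\Phi_a\rangle|\Phi_b\rangle\pm|\Phi_b\rangle|\Phi_a\rangle\big).$$
They are maximally entangled of rank $2|I_a||I_b|$, a power of two that is at most $2^{2j}$. They can be made from Bell pairs by local isometries, with the sign chosen by the sender alone. The outputs differ by $X_{ab}\otimes X_{ab}^\dagger+X_{ab}^\dagger\otimes X_{ab}$. This operator is block off-diagonal on the receiver's halves, so its trace norm is $2\|X_{ab}\|_1^2$. This again gives (17).

Now let $q=Kp$. The inverse of $D_q$ is a real combination of Pauli conjugations, whose coefficients have absolute sum $(3/\lambda_q-1)/2\le\lambda_q^{-3/2}$. In (17), insert $D_q\circ D_q^{-1}$ on each channel input. Insert $D_q^{-1}\circ D_q$ once on each channel output and twice on each of the receiver's halves. This makes at most $8j$ insertions.

Expand the inverses and use the triangle inequality and unitary invariance. We obtain a Pauli string such that the two encoders, followed by this string, give states at distance at least
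$$\Delta=\frac{\lambda_q^{12j}}{200j^6}$$
when used with $T_q^{\otimes2}$ and $\phi_{q'}^{\otimes2j}$. By Pinsker's inequality, their uniform ensemble has Holevo information at least $\Delta^2/6$. By (1) and (5),
$$C^{ea}_{\mathcal F(p)}(T)\ge\frac{\Delta^2}{12}\ge(3j)^{-12}\lambda_q^{24j}\ge(3j)^{-12}\,2^{-48Kpj}.\qquad∎$$

**Corollary VI.5 (Worst-case loss).** *Let $0<p\le p_2$ and $j\ge8\max\{j_0,2\}+4$. Among channels with at most $j$ input and $j$ output qubits,*
$$(3j)^{-12}\,2^{-48Kpj}\le\inf\Big\{C^{ea}_{\mathcal F(p)}(T)\;\Big|\;\overline C^{ea}_{\mathcal F(p)}(T)\ge1\Big\}\le7\cdot2^{-pj/30}.$$

*Proof.* The lower bound follows from Theorem VI.4, since $C^{ea}\ge\overline C^{ea}_{\mathcal F(p)}$. For the upper bound, apply Theorem VI.3 to $\widehat T_{j',2}$ with $j'=\lfloor(j-4)/8\rfloor$. Its capacity with encoded pairs is at least one. Its capacity with physical pairs is at most $6\cdot2^{-0.3p(j'-1)}$, where $j'-1\ge(j-19)/8$ and $p\le1/100$. ∎

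## VII. Conclusion and open problems

With noisy gates, the form in which entanglement is delivered affects the capacity. In the model of Section II and at any small fixed noise level, one bit of capacity with encoded pairs guarantees only $2^{-\Theta(pj)}$ bits with physical pairs, as the number $j$ of qubits grows. Neither a larger supply nor a different fixed state prevents an exponential loss. Rates proved for encoded entanglement therefore do not carry over to physical entanglement up to any dimension-independent factor.

For isotropic pairs, Theorem V.1 gives the exact exponent. For gate noise our constants do not match, and closing the gap would seem to require optimal interfaces. Theorem IV.1 shows no loss for states of maximal correlation one, such as Bell pairs with pure dephasing noise, so other noise models may behave differently.

Theorem VI.4 assumes a capacity of at least one bit. For much weaker channels even a small communication cost for entanglement dilution may be unaffordable. We leave open whether such channels can lose a still larger fraction of their capacity.

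## Appendix: Proof of Theorem II.1

We use the following result ([4, Lemma III.8]; see also [5, Lemma II.4] without quantum input), with its tensor-power output noise expanded as a mixture.

**Lemma A.1 (State preparation).** *There is a constant $c$ such that the following holds for all $p$ below a constant threshold. For every circuit $\Gamma$ with classical input and quantum output, and every $\epsilon>0$, there is a circuit whose noisy version is within $\epsilon$ of $\mathbb E_S\,\mathcal W_S\circ\Gamma$ in trace norm on every input. Here $S$ contains each output qubit independently with probability $2cp$. The channel $\mathcal W_S$ acts only on $S$ and does not depend on the classical input.*

The construction is computation by teleportation, in the style of [24], [25], with a separately prepared resource state for each input and output qubit. Random bits are available, since measuring a Hadamard-rotated basis state gives a uniform bit under any Pauli faults.

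*Step 1: Resource states with Pauli errors.* To prepare a state $\chi$, draw a uniform Pauli string $P$. Prepare $P\chi P$ by Lemma A.1, with $P$ as the classical input, and then apply $P$ with physical gates. This twirls each $\mathcal W_S$ into a Pauli channel on $S$.

Up to an arbitrarily small error, the result is $\chi$ with a random Pauli error. The support of that error lies in an i.i.d. set of density at most $(2c+1)p$. Separate preparations have independent errors. We schedule each preparation to finish when its state is needed.

*Step 2: Logical operations.* Approximate $\Lambda$ by a fixed ideal circuit $\Gamma_0$. For large $m$ there is an $[[m,1]]$ CSS code of distance at least $m/10$ [26]. Store each qubit of $\Gamma_0$ in one block of this code. Logical Pauli gates are transversal. Logical computational basis and Bell measurements are transversal up to classical decoding. Logical preparations use Step 1, and classical inputs control logical Pauli gates.

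Implement every other gate, including the identity on each idle block, by teleporting through the encoded Choi state of that gate. For a Clifford gate the correction is a Pauli gate. For $\mathsf T$ it is a Pauli gate, followed by either the identity or the Clifford gate $\mathsf T^2$. We prepare the Choi states of both, and use the appropriate one in the next round.

Each block is thus measured or discarded within a bounded number of time steps after its preparation ends. In between, it undergoes only transversal Clifford gates. Whichever gates are selected, the erroneous positions in each block measurement lie in an i.i.d. set of density at most $K_0p$, for a universal constant $K_0\ge1$.

Decoding is correct if fewer than $m/20$ positions are erroneous. For $K_0p\le1/40$ it therefore fails with probability $e^{-\Omega(m)}$. The number of block measurements does not depend on $m$. For large $m$, the process agrees with probability arbitrarily close to one with an idealized process in which every block measurement reports the correct logical value.

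*Step 3: Inputs and outputs.* For each input and output qubit, separately prepare $(|0\rangle|\bar0\rangle+|1\rangle|\bar1\rangle)/\sqrt2$ on one bare qubit and one block. Teleport each input into its block by a physical Bell measurement with the bare qubit. Teleport each output onto its bare qubit by a logical Bell measurement with the block.

In the idealized process, the only remaining error of such a teleportation is a Pauli error. It is determined by the error on the bare qubit of its own resource state and by faults at a bounded number of its own locations. These errors are independent for different teleportations. The idealized process therefore realizes
$$\mathcal P_{\rm out}^{\otimes b}\circ\Gamma_0\circ\mathcal P_{\rm in}^{\otimes a}.$$
After enlarging $K_0$ if necessary, both Pauli channels have error probability at most $K_0p$.

*Step 4: Calibration.* Put $K=3K_0$, $p_1\le1/(100K)$ below the threshold of Lemma A.1, $q=Kp$, and $\lambda=\lambda_q=1-4K_0p$. Let $\mathcal P$ be either Pauli channel. Its eigenvalues $\mu_x,\mu_y,\mu_z$ lie in $[(1+\lambda)/2,1]$. The numbers $y_i=\lambda/\mu_i$ thus satisfy
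$$\lambda\le y_i\le\frac{2\lambda}{1+\lambda}\le\frac{1+\lambda}2 .$$
In particular, $1+y_i\ge y_{i'}+y_{i''}$ for every ordering of the three indices. So the $y_i$ are the eigenvalues of a Pauli channel $\mathcal Q$, and $\mathcal Q\circ\mathcal P=D_q$.

Multiply each teleportation correction in Step 3 by an independent Pauli matrix sampled from the corresponding $\mathcal Q$, to arbitrary accuracy. This adds no noisy location on the data. The idealized process becomes $D_q^{\otimes b}\circ\Gamma_0\circ D_q^{\otimes a}$. Choosing first $\Gamma_0$, then $m$, and then the preparation and sampling accuracies makes the total error at most $\epsilon$. ∎
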